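# The Price of Oversampling in Low-rank Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oversampling lets an algorithm for rank-$k$ approximation of $X\in\mathbb R^{d\times n}$ depend on the gap $G_{k,p+1}=(\sigma_k-\sigma_{p+1})/\sigma_k$, at the cost of handling $p$ vectors instead of $k$. We show that at high precision this cost is inherent. If the columns of $X$ are divided among a coordinator and $m$ machines, every randomized protocol that finds a $(1+\epsilon)$-approximation, in any number of rounds, communicates
$$\Omega\left(m\,d\cdot\min\{p-k,\sqrt d\}\cdot\log(1/\epsilon)\right)$$
bits, even when $G_{k,p+1}\ge1/2$ and the stable rank is $O(p)$. Here $k\le d/2$, $p\ge k+3$, and $\epsilon\le(md)^{-C}$ for an absolute constant $C$. In particular, for $k=1$ and $4\le p\le\sqrt d$, machines holding $p$ columns each can save only a constant factor over sending their entire input. In this range we also determine the tradeoff between passes and memory, up to logarithmic factors.

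## 1 Introduction

We study *low-rank approximation* at high precision. The input is a matrix $X\in\mathbb R^{d\times n}$ with singular values $\sigma_1\ge\sigma_2\ge\cdots$ and best rank-$k$ approximation $X_k$. The task is to find a rank-$k$ orthogonal projection $\hat\Pi$ with
$$\|X-\hat\Pi X\|_\xi\le(1+\epsilon)\|X-X_k\|_\xi,\tag{1}$$
in the Frobenius norm or the spectral norm.

Iterative methods achieve (1) at a cost polylogarithmic in $1/\epsilon$ when the spectrum has a gap. Write $G_{i,j}=(\sigma_i-\sigma_j)/\sigma_i$. The gap $G_{k,k+1}$ may be tiny, and the usual remedy is *oversampling*: iterating on $p>k$ vectors replaces it by $G_{k,p+1}$ [3, 10, 14]. Gonen and Shalev-Shwartz [8] combined oversampling with shift-and-invert preconditioning and obtained the runtime
$$\tilde O\left(d\left(n+\widetilde{\mathrm{sr}}(X)\,G_{k,p+1}^{-2}\right)\mathrm{poly}(p)\right),\tag{2}$$
along with an accelerated variant. Here $\widetilde{\mathrm{sr}}(X)$ bounds the stable ranks of the matrices that arise during deflation.

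In (2) the gap has been separated from the input size $dn$, but $p$ has not. The algorithm also stores $p$ vectors although it returns only $k$. There are three reasons to hope that this can be avoided.

1. **The extra vectors are discarded.** They serve only to form a $p\times p$ eigenvalue problem. One might expect an additive cost $\mathrm{poly}(p)$ rather than a cost $pd$.
2. **At moderate precision they are unnecessary.** With $m$ machines, $O(mkd)+m\,\mathrm{poly}(k/\epsilon)$ words of communication suffice in the Frobenius norm, without any gap [5].
3. **The natural hard instance is small.** A $p\times p$ Wishart matrix forces $\Omega(p)$ matrix-vector products [6]. But it is described by $p^2$ numbers, which fit in a single vector of $\mathbb R^d$ when $p\le\sqrt d$.

We show that this hope fails. Up to $\sqrt d$ of them, each oversampled direction costs, within a constant factor, a full vector at full precision from each machine.

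The first step concerns two players who hold wide matrices $A$ and $B$ with $r\le p-k$ rows. We show that a short conversation leaves a *blind direction* $u$: its probability does not drop when a small positive multiple of $uu^\top$ is added to $AB^\top$. The second step gives a distribution under which a single blind direction makes the top eigenvalue unpredictable.

### 1.1 Our Results

Call $X$ *admissible* if its entries are integer multiples of $2^{-\lceil2\log_2(1/\epsilon)\rceil}$ and
$$\sigma_1\le3,\qquad\sigma_{k+1}\ge1/2,\qquad G_{k,p+1}\ge1/2.$$
An algorithm is *correct* if it achieves (1) with probability at least $2/3$ on every admissible input. All results hold for either norm. The models are defined in Section 2.2.

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Let $d\ge C$, $m\ge1$, $1\le k\le d/2$, $k+3\le p<d$ and $\epsilon\le(md)^{-C}$. Every correct protocol for a coordinator and $m$ machines communicates at least*
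$$c\,m\,d\,\min\{p-k,\sqrt d\}\,\log(1/\epsilon)$$
*bits in the worst case. This holds even if each party has at most $p$ columns and $\|X\|_F^2\le5p$.*

**Corollary 1.** *Under the conditions of Theorem 1 with $m=1$, every correct streaming algorithm satisfies*
$$(\text{passes})\times(\text{bits of memory})=\Omega\left(d\,\min\{p-k,\sqrt d\}\log(1/\epsilon)\right).$$

**Corollary 2.** *Let $p\ge k+3$, $d\ge2p$, $n\ge\max\{C,2p\}$ and $\epsilon\le n^{-C}$. Every correct vector algorithm of precision $K\ge1$ computes $\Omega(n\min\{p-k,\sqrt n\}/K)$ inner products in $\mathbb R^d$.*

A rescheduling of subspace iteration gives the corresponding upper bounds.

**Theorem 2.** *Let $k<p<d$, $k\le b\le p$ and $\epsilon\le1/d$. There is a correct streaming algorithm with $O((p/b)\log(1/\epsilon))$ passes and $O((bd+p^2)\log^2(1/\epsilon))$ bits of memory. There is also a correct protocol with $O(mpd\log^3(1/\epsilon))$ bits.*

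To compare the bounds, assume the conditions of Theorem 1 and $2k\le p\le\sqrt d$. The communication complexity is then $\tilde\Theta(mpd)$. When each machine has at most $p$ columns it is $\Theta(mpd\log(1/\epsilon))$, attained by sending everything. With memory for $\tilde\Theta(b)$ vectors, the number of passes is $\tilde\Theta(p/b)$ for every $b$ between $k$ and $p$.

The hard inputs have constant gap and $\widetilde{\mathrm{sr}}(X)=O(p)$. Thus, when $2k\le p\le\sqrt n$, Corollary 2 shows that the term $dn$ in (2) must carry a factor at least linear in $p$, up to logarithms, for finite-precision methods built from dense vector operations.

We do not determine the complexity for $p-k\gg\sqrt d$, or its joint dependence on $p$ and a small gap. The exponent that our proof requires of $\epsilon$ is large (960), and we have not optimized it. Some polynomial requirement is necessary for the Frobenius norm, by the protocol of [5].

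### 1.2 Related work

Later algorithms improve the dependence of (2) on $k$ [1] and exploit oversampled gaps from a single starting vector [13]. Lower bounds for matrix-vector products appear in [2, 6, 18, 21], and bounds on the number of rounds of linear measurements in [11]. These restrict how the input is accessed, whereas Theorem 1 allows arbitrary messages. Our second step adapts the Schur complement argument of Braverman, Hazan, Simchowitz and Woodworth [6].

The closest communication bound is due to Boutsidis, Woodruff and Zhong [5]. They show that $\Omega(mkd\log(mkd))$ bits are needed when every machine must learn the projection, which reflects the size of the answer. They also record an $\Omega(\epsilon^{-2})$ bound for sufficiently large matrices. For one pass, Woodruff [20] proved an $\Omega(kd/\epsilon)$ space bound. Ghadiri et al. [7] use the spherical Radon transform to bound the cost of one high-precision inner product. Tight bounds are known for rank and subspace intersection over finite fields [17, 19], but those problems have no numerical margin. We know of no earlier lower bound for unrestricted protocols that grows as $pd$ at fixed $k$ and constant $G_{k,p+1}$.

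We borrow several techniques. Our partition is a continuous version of the density-restoring partition of Göös, Pitassi and Watson [9]. Combining two one-sided changes through the rectangle property comes from set disjointness [4, 16]. Averaging over hyperplane sections was used by Klartag and Regev [12]. The passage to $m$ machines is the symmetrization method of Phillips, Verbin and Zhang [15].

**Organization.** Section 2 defines the models and collects tools. Section 3 proves the lower bounds. The Appendix contains the proofs of the lemmas and of Theorem 2.

## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\lambda_1\ge\lambda_2\ge\cdots$ for eigenvalues. Until Section 3.4, the integers $r,\nu,N$ and the scale $\rho$ are arbitrary subject to
$$r\ge3,\qquad\nu\ge1000r^2,\qquad N=2\nu+r+1,\qquad0<\rho\le N^{-6}.\tag{3}$$
In particular $\rho<10^{-25}$.

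### 2.2 Models and precision

In the *coordinator model*, the columns of $X$ are divided among a coordinator and $m$ machines. Each machine has a private two-way link to the coordinator, and only the coordinator must output $\hat\Pi$. A *streaming algorithm* makes passes over the columns and is charged for the bits that it keeps between columns. In both models local computation and public randomness are free, and $\hat\Pi$ may be given by a basis of its range.

A *vector algorithm of precision $K$* has registers in $\mathbb R^d$. It may load a column of $X$ or a vector of its choice, and may form linear combinations of registers. It learns about $X$ only through inner products of registers of norm at most $\epsilon^{-K}$, which are returned with an arbitrary additive error of at most $\epsilon^K$. It ends with $k$ registers that span the range of $\hat\Pi$ and whose Gram matrix lies between $I/2$ and $2I$.

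A deterministic two-party protocol with $D$ bits partitions the inputs into at most $2^D$ rectangles $\mathcal A_\tau\times\mathcal B_\tau$, indexed by the transcript $\tau$. For real inputs we require these sets to be Borel.

### 2.3 Reading an eigenvalue from a projection

Weyl's inequality gives $\sigma_i(X-\Pi X)\ge\sigma_{i+k}(X)$ for every rank-$k$ projection $\Pi$. Hence, as in [14],
$$\|X-\Pi X\|^2-\sigma_{k+1}^2\le\|X-\Pi X\|_F^2-\|X-X_k\|_F^2.\tag{4}$$

**Lemma 1.** *Let $e$ be a unit eigenvector of $XX^\top$ with eigenvalue $\lambda\le2$, and let $\eta>0$. Suppose that the rank-$k$ projection $\Pi$ satisfies $\|X-\Pi X\|^2\le\sigma_{k+1}^2+\epsilon'$.*

*(a) If $\sigma_{k+1}^2\le\lambda-\eta$, then $\|\Pi e\|^2\ge(\eta-\epsilon')/2$.*

*(b) If $\sigma_{k+1}^2=\lambda\le\sigma_k^2-\eta$, then $\|\Pi e\|^2\le\epsilon'/\eta$.*

### 2.4 The matrix Gamma distribution

Let $\pi_\delta$ be the distribution on positive definite $r\times r$ matrices with density proportional to $\det(W)^{\delta-1}e^{-\operatorname{tr}W}$. For a unit vector $u$, define
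$$t_u(W)=\frac1{u^\top W^{-1}u},\qquad\phi_u(W)=W-(1-\rho^4)\,t_u(W)\,uu^\top.$$
The map $\phi_u$ shrinks one Schur complement by the factor $\rho^4$. When $\delta$ is of order $1/\log(1/\rho)$, this increases probabilities by only a constant factor.

**Lemma 2.** *Choose $\delta$ so that $\rho^\delta=1/100$, and let $W\sim\pi_\delta$.*

*(a) For each unit $u$, the matrix $\phi_u(W)$ is positive definite and $\lambda_r(\phi_u(W))\le\rho^4\operatorname{tr}W$. Its law is at most $10^8\pi_\delta$.*

*(b) We have $\Pr[\operatorname{tr}W>1/\rho]\le r^2\rho$, $\ \Pr[\lambda_r(W)<\rho^2]\le0.03$ and $\Pr[\lambda_{r-1}(W)<\rho^2]\le3\sqrt\rho$.*

## 3 A Lower Bound via Blind Directions

We begin with a two-party problem. Let $\Delta=\rho^{13}/10$. In the problem $\mathrm{Edge}$, Alice has $A\in\mathbb R^{r\times N}$ and Bob has $B\in\mathbb R^{r\times N}$, both of norm at most $1/\rho$. They are promised that $S=(AB^\top+BA^\top)/2$ has $\lambda_2(S)\le1-3\Delta$, and must distinguish
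$$\text{high: }\lambda_1(S)\ge1-\Delta\qquad\text{from}\qquad\text{low: }\lambda_1(S)\le1-3\Delta.$$

**Theorem 3.** *Under (3), every randomized protocol for $\mathrm{Edge}$ with error at most $10^{-10}$ uses more than $\frac{r\nu}{50}\log_2(1/\rho)$ bits.*

In Sections 3.1 and 3.2 we fix a deterministic protocol with at most this many bits, so that $2^D\le\rho^{-r\nu/50}$.

Given $M\succeq0$, we generate inputs with $AB^\top\approx M$ as follows. Choose $H\in\mathbb R^{r\times(r+1)}$ with $HH^\top=M$. Split a Haar-random orthogonal $N\times N$ matrix $O$ into blocks $O_0,O_A,O_B$ of $r+1$, $\nu$ and $\nu$ rows. With $\zeta=\rho^{15}$ and independent standard Gaussian matrices $Z_i$, put
$$\begin{aligned}A&=(H+\zeta Z_1)O_0+Z_2O_A+\zeta Z_3O_B,\\ B&=(H+\zeta Z_4)O_0+\zeta Z_5O_A+Z_6O_B.\end{aligned}\tag{5}$$
The players are not told $O$. We use three properties of this construction.

* Given $O$, the matrices $A$ and $B$ are independent.
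* The law of $(A,B,O_A,O_B)$ depends only on $M$. Indeed, two choices of $H$ differ by an orthogonal factor, which can be absorbed into $O_0$, $Z_1$ and $Z_4$.
* If $M\preceq I$, then $\mathbb E\|A\|_F^2=\mathbb E\|B\|_F^2\le rN$ and $\mathbb E\|AB^\top-M\|_F^2\le\zeta^2r^2N$. By Markov's inequality, with probability at least $1-\rho$,
$$\|A\|,\|B\|\le1/\rho\quad\text{and}\quad\|AB^\top-M\|\le\rho^{14}.\tag{6}$$

### 3.1 The partitioning strategy

A transcript may reveal some linear combinations of Alice's rows. We collect them in a *label*, which is used only in the analysis.

Let $E\subseteq\mathbb R^N$ be a subspace of dimension at least $\nu$. Let $\gamma$ be the standard Gaussian measure on $r\times N$ matrices $Y$ with rows in $E$, and let $f$ be a Borel function from these matrices to $[0,1]$.

We first fix a countable tree that does not depend on $E$ or $f$. Each node $\ell$ has a subspace $U_\ell\subseteq\mathbb R^r$, which is $\{0\}$ at the root. Its children are indexed by the *tests*
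$$T=\{Y:\|Y^\top\theta-a\|\le2\rho\},$$
listed in a fixed order. Here $a\in\mathbb Q^N$, and $\theta$ ranges over a countable dense set of unit vectors in $U_\ell^\perp$. The child's subspace is $U_\ell+\operatorname{span}(\theta)$. The tree ends at depth $\lceil r/3\rceil$.

A *fiber* of $\ell$ is a set on which the projection $P_{U_\ell}Y$ has a fixed value $y$. We write $\gamma_y$ for the conditional Gaussian measure on it.

> **Algorithm 1: Labelling**
>
> 1. The set reaching the root is $S_{\rm root}=\{Y:\|Y\|\le1/\rho\}$.
> 2. At a node $\ell$ of depth less than $\lceil r/3\rceil$, reached by the set $S_\ell$, treat each fiber separately. Put $\psi_\ell(y)=\int_{S_\ell}f\,d\gamma_y$, and let $R$ be the part of $S_\ell$ in the fiber.
> 3. For each test $T$ in order: if $\int_{R\cap T}f\,d\gamma_y>\rho^{\nu/2}\psi_\ell(y)$, send $R\cap T$ to the corresponding child and remove it from $R$.
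> 4. The matrices that are never removed form the set $R_\ell$ and receive the label $\ell$.
> 5. The matrices that reach depth $\lceil r/3\rceil$ form the set $R_\infty$. They are unlabelled, as are those outside $S_{\rm root}$.

Every label has $\dim U_\ell<r/3$, and each matrix lies in $S_\ell$ for at most $r$ labels. The next lemma says that no further combination of rows is concentrated, and that the procedure rarely reaches the last level.

**Lemma 3.** *(a) For every label $\ell$, fiber $y$, unit vector $\theta\perp U_\ell$ and $a\in\mathbb R^N$,*
$$\int_{R_\ell}f\,\mathbf 1\{\|Y^\top\theta-a\|\le\rho\}\,d\gamma_y\le\rho^{\nu/2}\psi_\ell(y).$$
*(b) $\int_{R_\infty}f\,d\gamma\le r\rho^{\nu/4}\int f\,d\gamma+\rho^{r\nu/24}$.*

After a transcript $\tau$, Alice's label is the label of $Y=AP_E$, where
$$E=\ker O_B,\qquad f(Y)=f_\tau(Y):=\Pr_{Z_3}[Y+\zeta Z_3O_B\in\mathcal A_\tau].$$
Bob's label is defined symmetrically, using $O_A$. Neither rule involves $M$, $H$ or $O_0$.

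### 3.2 Searching for a blind direction

A *record* is a triple $\omega=(\tau,\ell,\ell')$ consisting of a transcript and two labels. By the second property of (5), its probability is a function $h_\omega(M)$ of $M$ alone. For each record, fix a unit vector $u_\omega$ orthogonal to $U_\ell+U_{\ell'}$.

Fix $0\preceq M\preceq I$ and take $H=[M^{1/2},s]$ with $s\in\mathbb R^r$. Let $\alpha_{\tau,\ell}(s)$ be the probability, given $O$, that $A\in\mathcal A_\tau$ and that Alice's label for $\tau$ is $\ell$. Define $\beta_{\tau,\ell'}(s)$ likewise for Bob. Conditional independence gives
$$h_\omega(M+ss^\top)=\mathbb E_O\left[\alpha_{\tau,\ell}(s)\,\beta_{\tau,\ell'}(s)\right].\tag{7}$$
Let $\underline\alpha_{\tau,\ell}$ be the infimum of $\alpha_{\tau,\ell}(s)$ over $s\perp U_\ell$ with $\|s\|\le\rho^5$, and define $\underline\beta_{\tau,\ell'}$ likewise. Finally, let $\beta_\tau=\Pr[B\in\mathcal B_\tau\mid O]$ at $s=0$.

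The main estimate says that changing $s$ on one side alone has little effect.

**Lemma 4.** *At $s=0$, Alice is unlabelled with probability at most $3\rho$. Moreover,*
$$\mathbb E_O\sum_{\tau,\ell}\beta_\tau\left(\alpha_{\tau,\ell}(0)-\underline\alpha_{\tau,\ell}\right)\le4\rho.$$
*The symmetric statements hold for Bob.*

**Corollary 3.** *For every $0\preceq M\preceq I$,*
$$\sum_\omega\ \inf_{0\le t\le\rho^{10}}h_\omega(M+t\,u_\omega u_\omega^\top)\ge1-14\rho.$$

**Proof.** By (7) with $s=\sqrt t\,u_\omega$, each infimum is at least $\mathbb E_O[\underline\alpha\,\underline\beta]$. Since $\underline\alpha\le\alpha(0)$ and $\underline\beta\le\beta(0)$,
$$\underline\alpha\,\underline\beta\ge\alpha(0)\beta(0)-(\alpha(0)-\underline\alpha)\beta(0)-\alpha(0)(\beta(0)-\underline\beta).$$
Take expectations and sum over records. By Lemma 4, the first term contributes at least $1-6\rho$. Since $\sum_{\ell'}\beta_{\tau,\ell'}(0)\le\beta_\tau$, the second subtracts at most $4\rho$, and by symmetry so does the third. ∎

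### 3.3 One blind direction hides the top eigenvalue

**Proof (of Theorem 3).** Suppose that a cheaper protocol exists. Let $\pi=\pi_\delta$ be as in Lemma 2, and let
$$\mathcal G=\{\operatorname{tr}W\le1/\rho\},\qquad\mathcal L=\mathcal G\cap\{\lambda_r(W)\ge\rho^2\},\qquad\mathcal H=\mathcal G\cap\{\lambda_r(W)\le\rho^3\}.$$
For $W\in\mathcal G$, generate inputs by (5) with $M=I-\rho^{11}W$, and write $g_\omega(W)=h_\omega(I-\rho^{11}W)$. Fix the public randomness so that the probability of a wrong answer on a promised input, integrated over $\mathcal G$ with respect to $\pi$, is at most $10^{-10}$.

When (6) holds, every $W\in\mathcal L$ gives a low input, and every $W\in\mathcal H$ with $\lambda_{r-1}(W)\ge\rho^2$ gives a high input. We bound the following quantity from both sides:
$$Q=\sum_{\omega\text{ answering low}}\ \int_{\mathcal L}g_\omega(\phi_{u_\omega}(W))\,d\pi(W).$$

**Lower bound:** Replacing $W$ by $\phi_u(W)$ adds $t\,uu^\top$ to $M$, where $0\le t\le\rho^{11}\operatorname{tr}W\le\rho^{10}$. So Corollary 3 applies. Each infimum there is at most $g_\omega(W)$, so the records answering high contribute at most the probability of that answer. By Lemma 2(b),
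$$Q\ge(1-14\rho)\,\pi(\mathcal L)-10^{-10}-\rho>0.9.$$

**Upper bound:** For each record, $u_\omega$ is a fixed vector and $\phi_{u_\omega}$ maps $\mathcal L$ into $\mathcal H$. Applying Lemma 2(a) to each term, and then Lemma 2(b),
$$Q\le10^8\int_{\mathcal H}\ \sum_{\omega\text{ answering low}}g_\omega\,d\pi\le10^8\left(10^{-10}+\rho+3\sqrt\rho\right)<0.02.$$
This is a contradiction. ∎

### 3.4 The reduction

**Proof (of Theorem 1).** Set
$$\nu=\lfloor d/5\rfloor,\qquad r=\min\{p-k,\lfloor\sqrt{\nu/1000}\rfloor\},\qquad\rho=\epsilon^{1/160}.$$
If $d\ge45000$ and $\epsilon\le(md)^{-960}$, then (3) holds, $\rho\le(md)^{-6}$, and $N+3r+k\le d$. Given a correct protocol with $T$ bits, we solve $\mathrm{Edge}$ with $O(T/m+1)$ bits.

**Construction:** The players publicly draw a uniform index $J\in\{1,\dots,m\}$ and $r\times r$ matrices $V_1,\dots,V_m$ with independent entries uniform on $[-1,1]$. Let $\bar V$ be the average of these matrices, and define
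$$M_j^0=\tfrac12I+\rho^{20}(V_j-\bar V),\qquad M_j=M_j^0+\mathbf 1\{j=J\}\,\rho^{23}AB^\top.$$
With a public Haar-random orthogonal matrix $O'$ of order $N+3r$, they form
$$A'=\left[\tfrac1{\sqrt2}I,\ \tfrac\rho2A,\ *,\ 0\right]O',\qquad B_J=\left[\sqrt2\,(M_J^0)^\top,\ 2\rho^{22}B,\ 0,\ *\right]O'.$$
Each $*$ is the $r\times r$ positive semidefinite matrix that makes the rows orthonormal. It exists because $\|A\|,\|B\|\le1/\rho$ and $\|M_J^0\|\le0.6$. We have $A'B_J^\top=M_J$. For each $j\ne J$, Alice independently draws $B_j$ uniformly among the matrices with orthonormal rows that satisfy $A'B_j^\top=M_j$.

Let $\lambda=1+m\rho^{40}/4+\rho^{63}(1-2\Delta)$, and put
$$X_0=\left[A'^\top,\rho^{20}B_1^\top,\dots,\rho^{20}B_m^\top\right],\qquad X=X_0\oplus\sqrt\lambda\oplus2I_{k-1}.$$
Pad $X$ with zero rows to height $d$ and round its entries to the admissible grid. Machine $j$ receives the columns coming from $B_j$, and the coordinator receives the other $r+k\le p$ columns. Bob simulates machine $J$, and Alice simulates everyone else.

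**Spectrum:** Before rounding, $X_0X_0^\top=P+\Psi$, where $P=A'^\top A'$ is a rank-$r$ projection and $0\preceq\Psi\preceq m\rho^{40}I$. For $i\le r$ we claim that
$$0\le\lambda_i(P+\Psi)-1-\lambda_i(A'\Psi A'^\top)\le2\|\Psi\|^2\le\rho^{79}.$$
The lower bound is interlacing. For the upper bound, split a vector into parts $x_1$ and $x_2$ in the range and kernel of $P$. Then $2x_1^\top\Psi x_2\le2\|\Psi\|^2\|x_1\|^2+\frac12\|x_2\|^2$. Hence $P+\Psi$ is dominated by the direct sum of $(1+2\|\Psi\|^2)I+A'\Psi A'^\top$ and $\frac34I$, which proves the claim.

The matrices $M_j-\frac12I$ sum to $\rho^{23}AB^\top$, and each has norm at most $3r\rho^{20}$. So $\sum_jM_jM_j^\top$ is within $\rho^{39}$ of $\frac m4I+\rho^{23}S$. Since $A'\Psi A'^\top=\rho^{40}\sum_jM_jM_j^\top$, we obtain
$$\left|\lambda_i(X_0X_0^\top)-\lambda-\rho^{63}\left(\lambda_i(S)-1+2\Delta\right)\right|\le2\rho^{79}\qquad(i\le r).\tag{8}$$
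The other eigenvalues of $X_0X_0^\top$ are at most $m\rho^{40}$.

Rounding preserves the direct sum and changes $X$ by at most $\epsilon$ in the Frobenius norm. It therefore moves each squared singular value by at most $5\epsilon$. It follows that $X$ is admissible and $\|X\|_F^2\le5p$.

**Correctness:** Let $e$ be the coordinate vector of the block $\sqrt\lambda$. Since $\rho^{63}\Delta=\rho^{76}/10$, equation (8) puts low inputs in case (a) of Lemma 1 and high inputs in case (b), with $\eta=\rho^{77}$ and the rounded value of $\lambda$. By (4), the guarantee (1) in either norm allows $\epsilon'=15p\epsilon\le\rho^{159}$. Therefore
$$\|\hat\Pi e\|^2\ge\rho^{77}/4\ \text{ on low inputs},\qquad\|\hat\Pi e\|^2\le\rho^{82}\ \text{ on high inputs}.\tag{9}$$
Alice reads the answer from $\hat\Pi$ and announces it.

**Communication:** Fix $A$ and $B$. Given $J$ and $(M_j)_j$, the matrix $A'$ is uniform, and the $B_j$ are conditionally independent and uniform subject to their constraints. This conditional law does not depend on $J$.

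Moreover, $(M_j)_j$ is obtained from the tuple $(M_j^0+\rho^{23}AB^\top/m)_j$, which does not involve $J$, by adding $\rho^3AB^\top$ to $V_J$. This shifts each entry of $V_J$ by at most $\rho$. So the joint law of $(X,J)$ is within total variation distance $r^2\rho\le0.01$ of a law under which $J$ is uniform and independent of $X$.

By Markov's inequality, link $J$ carries more than $100T/m$ bits with probability at most $0.02$. The players stop in that event. They err with probability at most $1/3+0.02$, and a constant number of repetitions reduces this to $10^{-10}$. Theorem 3 now gives $T/m=\Omega(r\nu\log(1/\rho))$. ∎

**Proof (of Corollary 1).** Two parties simulate a pass by exchanging the memory contents twice. Apply Theorem 1 with $m=1$. ∎

**Proof (of Corollary 2).** Use the construction above with $m=1$ and with $n$ in place of $d$. Transpose the matrix and pad it with zero rows. The singular values are unchanged, and (9) holds for the corresponding coordinate vector $e$.

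Each player now owns a set of rows and maintains those coordinates of every register. An inner product is a sum of two local terms, so it costs $O(K\log(1/\epsilon))$ bits. At the end, Alice knows the $e$-coordinates of the output registers. Their squares sum to $\|\hat\Pi e\|^2$ up to a factor of 2, which suffices for (9). Repeat a constant number of times and apply Theorem 3. ∎

## A Proofs

### A.1 Proofs from Section 2

**Proof (of Lemma 1).** (a) Since $XX^\top\succeq\lambda ee^\top$,
$$\lambda(1-\|\Pi e\|^2)\le\|X-\Pi X\|^2\le\lambda-\eta+\epsilon'.$$

(b) The kernel of $\Pi$ has codimension $k$. It therefore contains a unit vector $x=ae+x'$, with $x'$ in the span of the top $k$ eigenvectors. Then $\lambda+\eta\|x'\|^2\le\|X^\top x\|^2\le\lambda+\epsilon'$. Finally, $\|\Pi e\|^2\le1-\langle e,x\rangle^2=\|x'\|^2$. ∎

**Proof (of Lemma 2).** In an orthonormal basis ending with $u$, write
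$$W=\begin{pmatrix}W'&b\\b^\top&b^\top W'^{-1}b+t\end{pmatrix},\qquad t=t_u(W).$$
The change of variables to $(W',b,t)$ has Jacobian 1, and $\det W=t\det W'$. Hence $t$ is independent of $(W',b)$ and has density $t^{\delta-1}e^{-t}/\Gamma(\delta)$. Integrating out $b$ shows that $W'$ has law $\pi_{\delta+1/2}$ in dimension $r-1$. By induction on the dimension, this also shows that the density is integrable.

(a) The map $\phi_u$ replaces $t$ by $\rho^4t$ and fixes $(W',b)$. The density of $\rho^4t$ is at most $\rho^{-4\delta}=10^8$ times that of $t$. Also $\lambda_r(\phi_u(W))\le t_u(\phi_u(W))=\rho^4t\le\rho^4\operatorname{tr}W$.

(b) By homogeneity, $\operatorname{tr}W$ is a Gamma variable with mean $r\delta+r(r-1)/2\le r^2$. This gives the first bound.

A uniformly random unit vector $u$ has squared inner product at least $1/(4r)$ with the bottom eigenvector with probability at least $1/2$. In that case $t_u(W)\le4r\lambda_r(W)$. Therefore
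$$\Pr[\lambda_r(W)\le x]\le2\Pr[t\le4rx]\le\frac{2(4rx)^\delta}{\Gamma(1+\delta)}\le3(4rx)^\delta.$$
Taking $x=\rho^2$ and using $4r\rho\le1$ gives the second bound. The same calculation for $W'$, with exponent $\delta+1/2$, gives the third, because $\lambda_{r-1}(W)\ge\lambda_{r-1}(W')$. ∎

### A.2 Proofs from Section 3.1

**Proof (of Lemma 3).** (a) Within $S_{\rm root}$, the set in question is contained in any test whose direction is within $\rho^2/2$ of $\theta$ and whose center is within $\rho/2$ of $a$. When that test was processed on the fiber, its remaining part either was removed or had mass at most $\rho^{\nu/2}\psi_\ell(y)$.

(b) Let $\ell'$ be a child of $\ell$, with test direction $\theta$. Consider a fiber $y$ of $\ell$ from which a set was sent to $\ell'$. The fibers of $\ell'$ inside it are indexed by $x=Y^\top\theta$, which is a standard Gaussian vector in $E$. By step 3,
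$$\mathbb E_x\psi_{\ell'}(y,x)=\int_{S_{\ell'}}f\,d\gamma_y>\rho^{\nu/2}\psi_\ell(y).$$
Moreover, $\psi_{\ell'}(y,\cdot)$ vanishes outside a ball of radius $2\rho$, whose Gaussian measure is at most $(2\rho)^\nu$.

Call the step of $Y$ from $\ell$ to $\ell'$ *slow* if $\psi_{\ell'}(y,x)<\rho^{-\nu/8}\psi_\ell(y)$. On this fiber, the matrices taking a slow step have $f$-mass at most
$$(2\rho)^\nu\rho^{-\nu/8}\psi_\ell(y)\le2^\nu\rho^{3\nu/8}\int_{S_{\ell'}}f\,d\gamma_y\le\rho^{\nu/4}\int_{S_{\ell'}}f\,d\gamma_y.$$
The sets reaching nodes of equal depth are disjoint. So the matrices that ever take a slow step have mass at most $r\rho^{\nu/4}\int f\,d\gamma$.

If every matrix of $R_\infty$ takes a slow step, we are done. Otherwise, along some path the value of $\psi$ grows by a factor of at least $\rho^{-\nu/8}$ in each of $\lceil r/3\rceil$ steps. Since $\psi\le1$, this forces $\int_{S_{\rm root}}f\,d\gamma\le\rho^{r\nu/24}$. ∎

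### A.3 Proofs from Section 3.2

**Proof (of Lemma 4).** Let $O_1$ consist of the first $r$ rows of $O_0$, and let $w^\top$ be its last row. Condition on $O_1$ and $O_B$. This fixes $E$, $\gamma$, the functions $f_\tau$ and Alice's partitions. The vector $w$ is uniform on the unit sphere of $E'=E\cap\ker O_1$, a space of dimension $\nu+1$.

At $s=0$, Bob's matrix is $M^{1/2}O_1+Z_6O_B$ plus $\zeta$ times a standard Gaussian matrix with rows in $E$. Hence $\beta_\tau$ does not depend on $w$. Since the rectangles partition the inputs,
$$\sum_\tau\beta_\tau f_\tau(Y)=1\quad\text{for every }Y.\tag{10}$$

**The density of $Y$.** Put $v=\zeta^2/(1-\zeta^2)$. In $\mathbb R^j$, the density of $\mathcal N(a,\zeta^2I)$ relative to $\mathcal N(0,I)$ at $x$ equals
$$\zeta^{-j}\exp\left(\frac{\|a\|^2}{2(1-\zeta^2)}-\frac1{2v}\Big\|x-\frac a{1-\zeta^2}\Big\|^2\right).$$
Apply this to $YO_1^\top$ and to $Yw$. Given $O$, the density of $Y$ relative to $\gamma$ is
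$$e^{\|s\|^2/(2-2\zeta^2)}\,\kappa(Y)\,\Phi\Big(Yw-\frac s{1-\zeta^2}\Big),\qquad\Phi(x)=\zeta^{-r}e^{-\|x\|^2/(2v)}.\tag{11}$$
Here $\kappa$ depends on neither $w$ nor $s$, and $0\le\kappa\le e^r\zeta^{-r^2}$. Set
$$\Lambda=e^r\zeta^{-r^2-r}\le\rho^{-21r^2}\le\rho^{-\nu/40}.$$
The last inequality is the reason for the assumption $\nu\ge1000r^2$.

**Unlabelled inputs.** At $s=0$, the density (11) is at most $\Lambda$. By Lemma 3(b) and (10), Alice lands in $R_\infty$ with probability at most
$$\Lambda\left(r\rho^{\nu/4}+2^D\rho^{r\nu/24}\right)\le2\rho.$$
By (6), the unconditional probability that $Y\notin S_{\rm root}$ is at most $\rho$. This proves the first claim.

For the second claim, fix $\tau$ and $\ell$. For $x\in U_\ell^\perp$, define
$$F(x,w)=\int_{R_\ell}f_\tau\,\kappa\,\Phi(Yw-x)\,d\gamma.$$
By (11), $\alpha_{\tau,\ell}(0)=F(0,w)$ and $\alpha_{\tau,\ell}(s)\ge F(s/(1-\zeta^2),w)$. Hence
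$$\alpha_{\tau,\ell}(0)-\underline\alpha_{\tau,\ell}\le\sup_{\|x\|\le2\rho^5}|F(x,w)-F(0,w)|.\tag{12}$$

**The average is largest at zero.** For fixed $Y$, the vector $Yw$ is a linear image of the projection of $w$ onto an $r$-dimensional subspace of $E'$. That projection has density proportional to $(1-\|\cdot\|^2)^{(\nu-1-r)/2}$ on the unit ball, which is even and log-concave. Marginals of log-concave functions are log-concave (Prékopa's theorem). So $x\mapsto\mathbb E_w\Phi(Yw-x)$ is even and log-concave, and is maximized at $0$. Integrating over $Y$ gives
$$\mathbb E_w|F(x,w)|=\mathbb E_wF(x,w)\le\mathbb E_wF(0,w)\quad\text{for all }x.\tag{13}$$

**High frequencies.** Let $z\sim\mathcal N(0,v^{-1}I_r)$, and let $z_\perp$ be its projection onto $U_\ell^\perp$. Since $\Phi(x)=\zeta^{-r}\mathbb E_ze^{i\langle z,x\rangle}$,
$$F(x,w)=\zeta^{-r}\,\mathbb E_z\left[e^{-i\langle z_\perp,x\rangle}\chi(z,w)\right],\qquad\chi(z,w)=\int_{R_\ell}f_\tau\,\kappa\,e^{iz^\top Yw}\,d\gamma.$$
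Split $F=F_{\rm lo}+F_{\rm hi}$ according to whether $\|z_\perp\|\le\rho^{-3}$.

Fix $z$ with $\|z_\perp\|>\rho^{-3}$, and put $\theta=z_\perp/\|z_\perp\|$. Let $\chi_y$ be the integral defining $\chi$, taken with respect to $\gamma_y$. Any two matrices $Y,Y'$ in the same fiber satisfy $z^\top(Y-Y')=z_\perp^\top(Y-Y')$. Therefore
$$\mathbb E_w|\chi_y|^2\le\|\kappa\|_\infty^2\iint_{R_\ell\times R_\ell}f_\tau(Y)f_\tau(Y')\left|\mathbb E_we^{iz_\perp^\top(Y-Y')w}\right|d\gamma_y(Y)\,d\gamma_y(Y').$$
For $a\in E'$ and $\mu=(\nu-1)/2$, the Fourier transform of the sphere satisfies
$$\left|\mathbb E_we^{i\langle a,w\rangle}\right|=\Gamma(\mu+1)\left(\frac2{\|a\|}\right)^\mu|J_\mu(\|a\|)|\le\left(\frac\nu{\|a\|}\right)^\mu,$$
because the Bessel function obeys $|J_\mu|\le1$ and $\Gamma(\mu+1)\le\mu^\mu$. We distinguish two kinds of pairs.

1. If $\|P_{E'}(Y-Y')^\top\theta\|>\rho/2$, the Fourier factor is at most $(2\nu\rho^2)^\mu\le\rho^{(\nu-1)/2}$.
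2. For the other pairs, fix $Y'$. The $E'$-component of $Y^\top\theta$ lies in a ball of radius $\rho/2$. Its remaining component lies in an $r$-dimensional ball of radius $1/\rho$. So $Y^\top\theta$ lies in a union of at most $(1+4\rho^{-2})^r\le\rho^{-3r}$ balls of radius $\rho$. By Lemma 3(a), these $Y$ have mass at most $\rho^{\nu/2-3r}\psi_\ell(y)$.

Thus $\mathbb E_w|\chi_y|^2\le2\|\kappa\|_\infty^2\rho^{\nu/2-3r}\psi_\ell(y)^2$, and so $\mathbb E_w|\chi_y|\le\|\kappa\|_\infty\rho^{\nu/5}\psi_\ell(y)$. Integrating over $y$ and $z$ yields
$$\mathbb E_w\sup_x|F_{\rm hi}(x,w)|\le\varepsilon_{\tau,\ell}:=\Lambda\rho^{\nu/5}\int_{S_\ell}f_\tau\,d\gamma.\tag{14}$$

**Low frequencies.** We use Bernstein's inequality: if $g$ is the Fourier transform of a finite complex measure supported in the centered ball of radius $R$, then $\sup|\partial_jg|\le R\sup|g|$.

Apply it repeatedly, in orthonormal coordinates on $U_\ell^\perp$, to $g(x)=\mathbb E_w[q(w)F_{\rm lo}(x,w)]$, where $q$ is any function with $|q|\le1$. Taking the supremum over $q$ and using (13) and (14), we find for every multi-index $\mathbf j$ that
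$$\mathbb E_w|\partial^{\mathbf j}F_{\rm lo}(0,w)|\le\rho^{-3|\mathbf j|}\left(\mathbb E_wF(0,w)+\varepsilon_{\tau,\ell}\right).$$
The function $F_{\rm lo}(\cdot,w)$ is entire. Summing its Taylor series gives
$$\mathbb E_w\sup_{\|x\|\le2\rho^5}|F_{\rm lo}(x,w)-F_{\rm lo}(0,w)|\le\left(e^{2r\rho^2}-1\right)\left(\mathbb E_wF(0,w)+\varepsilon_{\tau,\ell}\right).$$

**Conclusion.** Since $e^{2r\rho^2}-1\le\rho$, the last bound together with (12) and (14) gives
$$\mathbb E_w\left[\alpha_{\tau,\ell}(0)-\underline\alpha_{\tau,\ell}\right]\le\rho\,\mathbb E_w\alpha_{\tau,\ell}(0)+3\varepsilon_{\tau,\ell}.$$
Multiply by $\beta_\tau$, which does not depend on $w$, and sum over $\tau$ and $\ell$. The first terms sum to at most $\rho$. Each $Y$ lies in at most $r$ of the sets $S_\ell$, so by (10) the second terms sum to at most $3r\Lambda\rho^{\nu/5}\le3\rho$. Averaging over $O_1$ and $O_B$ completes the proof. ∎

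## B Trading passes for memory

**Proof (of Theorem 2).** Let $\Omega$ be a public $d\times p$ Gaussian matrix rounded to $O(\log d)$ bits. Let $U_j$ hold the top $j$ eigenvectors of $XX^\top$. Standard Gaussian estimates [10] give an absolute constant $C_1$ such that, with probability at least $2/3$, both $\|\Omega\|$ and $\|(U_p^\top\Omega)^{-1}\|$ are at most $C_1d$. The algorithm stops at once if the first bound fails.

Take $L=\Theta(\log(1/\epsilon))$ with a large enough constant, and put $Y=(XX^\top)^L\Omega$. The algorithm proceeds as follows.

1. For each block of at most $b$ columns of $\Omega$, multiply by $XX^\top$ a total of $2L+1$ times, using one pass per product. Multiplying the last two iterates by $\Omega^\top$ gives the corresponding columns of $Y^\top Y$ and $Y^\top XX^\top Y$.
2. Among the $p\times k$ matrices $Z$ with $O(L)$-bit entries and $\operatorname{rank}(YZ)=k$, choose one that maximizes
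$$\operatorname{tr}\left[(Z^\top Y^\top YZ)^{-1}Z^\top Y^\top XX^\top YZ\right].$$
This quantity equals $\|\Pi X\|_F^2$ for the projection $\Pi$ onto the range of $YZ$.
3. Compute $YZ=(XX^\top)^L\Omega Z$ in $L$ more passes and output it.

**Correctness:** Let $\Sigma_k=\operatorname{diag}(\sigma_1,\dots,\sigma_k)$ and
$$Z^*=(U_p^\top\Omega)^{-1}\begin{pmatrix}\Sigma_k^{-2L}\\0\end{pmatrix}.$$
The gap assumption gives $\|YZ^*-U_k\|\le4^{-L}C_1^2d^2$. We also have $\|Z^*\|\le C_1d\,4^L$ and $\|Y\|\le C_1d\,9^L$. Rounding $Z^*$ to $O(L)$ bits therefore yields a candidate with $\|\Pi X\|_F^2\ge\|X_k\|_F^2-\epsilon/4$. The chosen $Z$ does at least as well. Since $\sigma_{k+1}^2\ge1/4$, this gives (1) in the Frobenius norm and, by (4), in the spectral norm.

**Resources:** All products are computed exactly. Every partial sum of $XX^\top=\sum_ix_ix_i^\top$ has norm at most 9, so each stored number has $O(L\log(1/\epsilon))$ bits. We store $O(bd+p^2)$ numbers and make $O(Lp/b)$ passes. In the coordinator model, take $b=p$. Each of the $O(L)$ products then costs $O(pd)$ numbers per machine. ∎
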